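# Speed of adaptation versus estimation error in nested particle filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly a nested particle filter follows a change in the parameter of a state-space model, and what this speed costs in accuracy while the parameter is constant. The models are well specified and quadratically identifiable, with a compact convex parameter set and log-densities that are bounded together with two parameter derivatives. By an information bound of classical type, any procedure with long-run squared error $\epsilon$ needs, in the worst case, about $k^{-1}\log(k/\epsilon)$ observations to come within Kullback–Leibler rate $k$ of the new parameter. We prove that the filter with $N$ parameter particles attains this bound, constant included, if it jitters rarely and on a random dyadic scale. This holds for $\epsilon=N^{-b+o(1)}$ with any fixed $0<b<1$, for all $k$ polynomially larger than $\epsilon$, in any fixed dimension and for inner filters of any size.

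We also analyse Gaussian jittering with standard deviation $\sigma=N^{-a+o(1)}$, $0<a<3/2$. Away from critical points and the boundary, a concentrated cloud follows the flow $\dot\theta=\nabla\ell/|\nabla\ell|^{2/3}$ of the limiting log-likelihood $\ell$, on the time scale $(6\sigma^4\log(N\sigma^{2/3}))^{-1/3}$. For $a<1$ the long-run squared error is at least of order $\sigma$. At error $\epsilon$, such a cloud therefore needs at least order $\epsilon^{-4/3}(\log N)^{-1/3}$ observations to follow a change of fixed size, where order $\log(1/\epsilon)$ is enough.

## 1 Introduction

### 1.1 Problem statement

The nested particle filter of Crisan and Míguez (2018) estimates the parameter of a state-space model at a fixed cost per observation. It keeps $N$ parameter values and attaches a filter with $M$ state particles to each. The parameter values move only through resampling and a random perturbation called jittering.

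Their analysis admits two kinds of jittering: a small Gaussian move of every particle, or a large move of a few. In their last experiment the true parameter jumps, and the Gaussian version takes a long time to follow. They leave open how fast the particles can adapt and how this speed interacts with the estimation error. We address both questions for strongly mixing models.

### 1.2 Particle filters with jittering

Artificial parameter dynamics in particle filters go back at least to Kitagawa (1998). Crisan and Míguez (2017) obtain time-uniform bounds for the nested filter, assuming that the parameter posteriors forget their initial condition. Gerber and Douc (2022) and Chen et al. (2024) use vanishing, occasionally heavy-tailed, jittering and prove consistency of the filter with infinitely many particles. Nemeth et al. (2014) and Gellert and Schlögl (2018) design filters for abruptly changing parameters and assess them numerically. None of these works gives the recovery time of a finite particle system.

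### 1.3 Related work in other fields

Logarithmic lower bounds on delay are classical (Lorden, 1971; Lai, 1998; see also Brown and Low, 1996), and our lower bound uses their change of measure. Rare jumps of a hidden parameter underlie the methods of Shiryaev (1963) and Herbster and Warmuth (1998). Drawing a step size uniformly on a logarithmic scale is a known device in randomised search (Dietzfelbinger et al., 2011).

The speed that we find for Gaussian jittering is the one predicted for asexual populations by Tsimring et al. (1996) and Neher and Hallatschek (2013). Roberts and Schweinsberg (2021) and Liu and Schweinsberg (2021) derive the corresponding wave profile for a branching Brownian motion with prescribed drift. We describe particle numbers by paths along which the population stays alive, following Berestycki et al. (2015) and Champagnat et al. (2026).

### 1.4 Contributions

For the models of Section 2.2, we identify the optimal first-order trade-off between recovery time and long-run error, and show that a nested particle filter attains it. The kernel needs no knowledge of the time or size of the change. A squared error $\epsilon$ is reached with $\epsilon^{-1-\delta}$ particles, for any $\delta>0$ and any fixed dimension.

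We then determine the limiting motion of a concentrated cloud under Gaussian jittering, and show that its recovery time is polynomial in $1/\epsilon$. Unlike in the population models above, the weights depend on hidden states and random data, so distant particles see different environments. To handle this, we prove that the genealogy coalesces before the cloud can spread.

### 1.5 Organisation of the paper

Sections 2 and 3 describe the models and the algorithm, and Section 4 summarises the results. Section 5 establishes the optimal trade-off and Section 6 analyses Gaussian jittering. Section 7 gives an example and Section 8 concludes.

## 2 Background

### 2.1 Notation and preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $N$, $M$ or the initial particles. We write $A\asymp B$ for $cB\le A\le CB$, and put $\Lambda=\log N$. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. All estimates are for $N$ large.

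### 2.2 State-space Markov models

The parameter set $D_\theta\subset\mathbb R^d$ is compact and convex, with non-empty interior. Under $\theta$, the state $X_t$ has transition density $q_\theta(x,x')$ with respect to a probability measure $\lambda$. The observation $Y_t$ has conditional density $g_\theta(y|X_t)$ with respect to another probability measure.

**A.1.** *The functions $\log q_\theta$ and $\log g_\theta$ are twice continuously differentiable in $\theta$. They and their first two derivatives are uniformly bounded.*

For a parameter path $\vartheta$ and a law $\phi$ of $X_s$, the likelihood of $y_{s+1:t}$ is
$$Z_{s,t}(\phi,\vartheta)=\int\phi(dx_s)\prod_{r=s+1}^t q_{\vartheta_r}(x_{r-1},x_r)\,g_{\vartheta_r}(y_r|x_r)\,\lambda(dx_r).$$
We omit $\phi$ when $\phi=\lambda$, and write $F_{s,t}(\theta)=\log Z_{s,t}(\theta)$ for a constant path. Unless stated otherwise, the data after time $0$ are generated by $\theta_*$ from an arbitrary state $X_0$. Define
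$$R_t(\vartheta)=\log Z_{0,t}(\vartheta)-F_{0,t}(\theta_*),\qquad K(\theta)=-\lim_{t\to\infty}t^{-1}E\,R_t(\theta).$$
Thus $K$ is the Kullback–Leibler rate.

**A.2.** *$K(\theta)\ge c|\theta-\theta_*|^2$ for all $\theta,\theta_*\in D_\theta$.*

**Lemma 1.** *Assume A.1.*

*(a) $Z_{s,t}(\phi,\vartheta)\asymp Z_{s,r}(\vartheta)Z_{r,t}(\vartheta)$ for $s\le r\le t$, and $|\log Z_{s,t}(\vartheta)-\log Z_{s,t}(\vartheta')|\le C\sum_r|\vartheta_r-\vartheta'_r|$.*

*(b) The laws of the data under two paths, from the same initial state, satisfy $E_{\vartheta'}[(dP_\vartheta/dP_{\vartheta'})^2]\le\exp(C\sum_r|\vartheta_r-\vartheta'_r|^2)$. The function $K$ exists, has a Lipschitz gradient, and satisfies $0\le K(\theta)\le C|\theta-\theta_*|^2$.*

*(c) Outside an event of negligible probability,*
$$\sup_\theta|\nabla F_{s,t}(\theta)+(t-s)\nabla K(\theta)|\le\Lambda\sqrt{t-s}\quad\text{for all }s<t\le N^2.\tag{2.1}$$

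*(d) If A.2 also holds then, with probability at least $1-\Lambda^{-5}$,*
$$|R_t(\theta)+tK(\theta)|\le\Lambda^{-1/4}tK(\theta)+\Lambda^{1/2}\quad\text{for all }t\le N,\ \theta\in D_\theta.\tag{2.2}$$

**Proof.** See Appendix A. $\Box$

### 2.3 Performance criteria

A *procedure* computes a probability measure $\mu_t$ on $D_\theta$ from $y_{1:t}$ and independent random numbers. Its error $e_t(\theta)$ is the smallest radius of a ball about $\theta$ with $\mu_t$-mass at least $3/4$. For a point estimator this is the usual error. In general, the coordinatewise median of $\mu_t$ is within $\sqrt d\,e_t(\theta)$ of $\theta$. The *long-run squared error* is
$$\mathcal E=\sup_{\theta\in D_\theta}\limsup_{n\to\infty}\frac1n\sum_{t=1}^nE_\theta\,e_t(\theta)^2 .$$

Suppose now that the parameter equals $\theta_0$ up to time $s$ and $\theta_*$ afterwards. The *recovery time* $\mathcal T(k)$ is the least $n$ such that, for every $\theta_0$ and $s$, we have $\mu_{s+n}(K\le k)\ge3/4$ with probability at least $1/2$.

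## 3 Nested particle filter

### 3.1 Recursive algorithm

A particle is a triple $(\theta,\phi,u)$, made of a parameter, an empirical measure of $M$ states and a weight. We record the system just before the outer resampling.

**Algorithm 1.** At time $t\ge1$, do the following independently for $i=1,\dots,N$.

1. Choose a parent $j$ with probability proportional to $u^j_{t-1}$.
2. Draw $\theta_t^i$ from the jittering kernel at $\theta^j_{t-1}$.
3. Move each atom of $\phi^j_{t-1}$ with $q_{\theta^i_t}$. Let $u^i_t$ be the average of $g_{\theta_t^i}(y_t|\cdot)$ over the new points.
4. Resample these points with weights $g_{\theta^i_t}(y_t|\cdot)$ to obtain $\phi^i_t$.

The output is the *cloud* $\mu_t=N^{-1}\sum_i\delta_{\theta^i_t}$. The number $M\ge1$ may depend on $N$ in any way. The particles at time $0$ are arbitrary, subject to $\inf g\le u^i_0\le\sup g$, so every estimate can be restarted at a stopping time.

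### 3.2 Jittering

The *multiscale kernel* leaves $\theta$ unchanged with probability $1-\epsilon_N$, where $\epsilon_N=N^{-b}$ and $0<b<1$. Otherwise it draws $j$ uniformly from $\{0,\dots,\lceil\log_2N\rceil\}$ and moves to a uniform point of $D_\theta$ within distance $2^{-j}\operatorname{diam}D_\theta$ of $\theta$. For $b\ge1/2$ it is among the mixture kernels allowed by Crisan and Míguez (2018).

The *Gaussian kernel* moves $\theta$ to the projection of $\theta+\sigma\xi$ onto $D_\theta$, where $\xi$ is standard normal and $\sigma=N^{-a+o(1)}$.

### 3.3 A martingale

The following is the usual unbiasedness property (Del Moral, 2004). Put $\Pi_t=\prod_{r=0}^{t-1}\big(N^{-1}\sum_iu^i_r\big)$. Fix the data, a horizon $n$, and a bounded function $\Phi\ge0$ of the initial ancestor and the parameter path $\vartheta_{0:n}$ of a line of descent. For a particle $j$ at time $t<n$, let
$$H_t(j)=u^j_t\,E[Z_{t,n-1}(\phi^j_t,\vartheta)\Phi]\asymp E[Z_{t,n}(\vartheta)\Phi],$$
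where the path of $j$ is continued with the jittering kernel. Let $H_n(j)=\Phi$.

**Lemma 2.** *$\mathcal M_t=\Pi_tN^{-1}\sum_jH_t(j)$ is a martingale. Given the past, $\mathcal M_{t+1}$ is a sum of $N$ i.i.d. non-negative terms. If these are at most $\rho$, its conditional variance is at most $\rho\mathcal M_t$.*

**Proof.** Given the parent's $\phi$ and the child's $\theta'$, the measure $u'\phi'$ has mean $\int\phi(dx)q_{\theta'}(x,x')g_{\theta'}(y|x')\lambda(dx')$. Since $Z$ is linear in $\phi$, we have $H_t(j)=u_t^jE[H_{t+1}(\text{child of }j)]$. Averaging over the parent gives the martingale property. The variance bound follows from $x^2\le\rho x$ on $[0,\rho]$. $\Box$

## 4 Summary of results

Assume A.1 and A.2, and fix a small $\eta>0$.

**Result 1** (Theorem 1). Every procedure with $\mathcal E\le\epsilon$, for $\epsilon$ small, has $\mathcal T(k)\ge(1-\eta)k^{-1}\log(k/\epsilon)$ whenever $\epsilon^{1-\eta}\le k\le\max K-\eta$.

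**Result 2** (Theorem 2). With the multiscale kernel, $\mathcal E\le N^{-b+o(1)}$ and $\mathcal T(k)\le\lceil(1+\eta)k^{-1}\log(kN^b)\rceil$ whenever $N^{-b+2\eta}\le k\le\max K$.

**Result 3** (Theorems 3 and 4). With the Gaussian kernel and $0<a<3/2$, a cloud of initial radius $\sigma^{2/5}$ moves in the direction $-\nabla K$ at asymptotic speed
$$\big(6\sigma^4|\nabla K|\log(N\sigma^{2/3})\big)^{1/3}$$
per observation, away from critical points and the boundary. If $a<1$, then $\mathcal E\ge c\sigma$, and a cloud with error at most $\sigma^{9/20}$ at an interior true value shrinks to the required radius.

Results 1 and 2 match to first order. By Result 3, a Gaussian filter with $a<1$ and $\mathcal E\le\epsilon$ has $\sigma\le C\epsilon$. Once concentrated, it moves at speed at most $C\epsilon^{4/3}(\log N)^{1/3}$.

## 5 The optimal trade-off

We assume A.1 and A.2 throughout this section.

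### 5.1 A lower bound for all procedures

**Theorem 1.** *For each $\eta\in(0,1)$ there is $\epsilon_0>0$ with the following property. If a procedure has $\mathcal E\le\epsilon\le\epsilon_0$, and $\epsilon^{1-\eta}\le k\le\max K-\eta$, then $\mathcal T(k)\ge(1-\eta)k^{-1}\log(k/\epsilon)$.*

**Proof.** Let $\delta=\min(\eta,\eta/\max K)$ and choose $\theta_0$ with $K(\theta_0)=(1+\delta)k$. Lemma 1(b) gives $|\nabla K(\theta)|\le C|\theta-\theta_*|$. With A.2, this puts $\theta_0$ at distance at least $c\delta\sqrt k$ from $\{K\le k\}$.

There are arbitrarily large $t$ with $E_{\theta_0}e_t(\theta_0)^2\le2\epsilon$. For these, the event $\Omega=\{\mu_t(K\le k)\ge3/4\}$ has $P_{\theta_0}(\Omega)\le C\epsilon/(\delta^2k)$.

Let $n\le(1-\eta)k^{-1}\log(k/\epsilon)$ and place the change at $t-n$. The resulting law has density at most $C\exp(F_{t-n,t}(\theta_*)-F_{t-n,t}(\theta_0))$ with respect to $P_{\theta_0}$. By (2.2) with $N=\lceil1/\epsilon\rceil$, it gives $\Omega$ probability at most
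$$\Lambda^{-5}+C\delta^{-2}(\epsilon/k)\exp\big((1+\Lambda^{-1/4})(1+\delta)nk+\Lambda^{1/2}\big).$$
This tends to $0$, because $(1+\delta)(1-\eta)\le1-\eta^2$ and $\log(k/\epsilon)\ge\eta\log(1/\epsilon)$. $\Box$

### 5.2 The unnormalised cloud

Put $\zeta_t=\Pi_te^{-F_{0,t}(\theta_*)}$ and $\hat\mu_t=\zeta_t\mu_t$. Parts (a) and (b) below hold for any jittering kernel.

**Lemma 3.** *(a) $P(\sup_t\zeta_t>B)\le C/B$.*

*(b) Let $\Gamma$ be a set of paths $\vartheta_{0:n}$, possibly depending on the data, on which $R_t\ge-A$ for all $t\le n$. Let $\pi$ be its probability under the jittering chain started from $\mu_0$. Given the data, outside an event of probability $CnBe^A/(N\pi)$, one of the following holds. Either $\sup_t\zeta_t>B$, or for every $t\le n$ the particles whose paths extend to a path in $\Gamma$ have $\hat\mu_t$-mass at least $c\pi\inf_\Gamma e^{R_t}$.*

*(c) For the multiscale kernel and $n\le1/\epsilon_N$, with probability $1-C\Lambda^{-5}$,*
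$$\hat\mu_t(K>k)\le\Lambda^5\epsilon_Nn+\Lambda^5\exp\big(-(1-\Lambda^{-1/4})tk+\Lambda^{1/2}\big)\quad\text{for all }t\le n,\ k\ge0.$$

**Proof.** (a) Replace $e^{F_{0,t}(\theta_*)}$ in $\zeta_t$ by the true density of $y_{1:t-1}$, which changes it by a bounded factor. Reveal $y_t$ just after the states are moved at time $t$. Each $u^i_t$ is then a probability density in $y_t$. Hence the children of any set of particles have, in conditional mean, the same $\hat\mu$-mass as that set. In particular $(\zeta_t)_{t\ge1}$ becomes a non-negative martingale, and the maximal inequality applies.

(b) Use Lemma 2 with $\Phi=1_\Gamma/Z_{0,n}(\vartheta)$. By Lemma 1(a),
$$\mathcal M_t\asymp\frac{\zeta_t}N\sum_jP(\Gamma\mid\vartheta^j_{0:t})\,e^{-R_t(\vartheta^j)},\qquad\mathcal M_0\asymp\pi .\tag{5.1}$$
Stop when $\zeta_t$ first exceeds $B$. Until then each term is at most $CBe^A/N$, so the stopped martingale has variance at most $CnBe^A\pi/N$. Doob's inequality bounds the probability that it ever falls below $\mathcal M_0/2$. If it does not, (5.1) gives the claim.

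(c) By the argument for (a), the mass of the lines that have jumped is comparable to a submartingale with mean at most $C\epsilon_Nt$. Doob's inequality gives the first term. For the other lines, take $\Gamma$ to be the constant paths in (5.1). The maximal inequality bounds the integral of $e^{-R_t}$ over these lines by $\Lambda^5$, and (2.2) gives the second term. $\Box$

### 5.3 One stage of adaptation

Fix $0<\eta<b$. Put $H=\lfloor N^{b-\eta}\rfloor$ and
$$\bar k(n)=n^{-1}\log\big(1/(\epsilon_Nn)\big).$$
For $n\le H$ we have $\eta\Lambda\le n\bar k(n)\le\Lambda$. The next lemma first creates a group of better particles and then removes the worse ones.

**Lemma 4.** *Use the multiscale kernel and let $n\le H$. Each conclusion below holds with probability $1-C\Lambda^{-5}$.*

*(a) If $\mu_0(K\le k)\ge1/2$ and $1\le nk\le\Lambda^2$, then $\mu_n(K\le\bar k(n))\ge e^{-\Lambda^{4/5}}$.*

*(b) If $\mu_0(K\le k)\ge e^{-\Lambda^{4/5}}$ and $nk\le\eta\Lambda/2$, then $\mu_t(K>k+\Lambda^{9/10}/t)\le1/\Lambda$ for all $1\le t\le n$.*

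**Proof.** We may assume (2.2), the bound of Lemma 3(c), and $\sup_t\zeta_t\le B=\Lambda^5$.

(a) Let $\Gamma$ consist of the paths that start in $\{K\le k\}$ and jump exactly once, by time $\lceil n/\Lambda^2\rceil$, into $\{K\le1/n\}$. The first set lies within $C\sqrt k$ of $\theta_*$. The second has volume at least $cn^{-d/2}$, by Lemma 1(b) and the convexity of $D_\theta$. The dyadic scale comparable to $\min(\sqrt k,1)$ therefore gives
$$\pi\ge c\,\epsilon_Nn\Lambda^{-3}(nk)^{-d/2}\ge\epsilon_Nn\Lambda^{-C}.$$
By (2.2) and Lemma 1(a), $R_t\ge-C\Lambda^{1/2}$ on $\Gamma$. Lemma 3(b) now gives $\hat\mu_n(K\le1/n)\ge\epsilon_Nne^{-C\sqrt\Lambda}$, except with probability $N^{b-1+o(1)}$. On the other hand $\hat\mu_n(K>\bar k(n))\le\epsilon_Nne^{2\Lambda^{3/4}}$. Comparing the two masses proves (a).

(b) Let $\Gamma$ be the constant paths in $\{K\le k\}$. Then $\pi\ge ce^{-\Lambda^{4/5}}$, and $R_t\ge-tk-2\Lambda^{3/4}$ on $\Gamma$. Except with probability $N^{b-1}$, Lemma 3(b) gives $\zeta_t\ge\exp(-tk-2\Lambda^{4/5})$ for all $t\le n$. Moreover,
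$$\hat\mu_t(K>k+\Lambda^{9/10}/t)\le\Lambda^5N^{-\eta}+\exp(-tk-\Lambda^{9/10}+C\Lambda^{3/4}).$$
Divide by $\zeta_t$ and use $e^{tk}\le N^{\eta/2}$. $\Box$

### 5.4 Optimality of multiscale jittering

**Theorem 2.** *Assume A.1 and A.2, use the multiscale kernel with $0<b<1$, and fix $0<\eta<b$. For any initial particles and any $M$, with probability at least $1-C\Lambda^{-4}$,*
$$\mu_t\Big(K\le(1+\eta)\frac{\log(N^b/t)}t\Big)\ge1-\frac1\Lambda\quad\text{for all }1\le t\le N^{b-\eta}.\tag{5.2}$$
*Consequently $\mathcal E\le C\Lambda^2N^{-b+\eta}$, and $\mathcal T(k)\le\lceil(1+\eta)k^{-1}\log(kN^b)\rceil$ for $N^{-b+2\eta}\le k\le\max K$.*

**Proof.** For $t\le c\Lambda$ we have $\bar k(t)\ge\max K$, and there is nothing to prove. Suppose that (5.2) holds up to time $n\ge c\Lambda$. Put $s=\lfloor\delta n\rfloor$, where $\delta$ is a constant that is small in terms of $\eta$.

Apply Lemma 4(a) from time $s$, with horizon $n-2s$ and $k=(1+\eta)\bar k(s)$. It gives $\mu_{n-s}(K\le k')\ge e^{-\Lambda^{4/5}}$ with $k'=\bar k(n-2s)$. Since $2sk'\le3\delta\Lambda$, Lemma 4(b) applies from time $n-s$ with horizon $2s$. It gives
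$$\mu_t(K>k'+\Lambda^{9/10}/s)\le1/\Lambda\quad\text{for }n\le t\le n+s.$$
For these $t$, we have $k'+\Lambda^{9/10}/s\le(1+\eta)\bar k(t)$. Thus $O(\Lambda)$ stages reach $H$, which proves (5.2).

The bound on $\mathcal T(k)$ follows by starting at the change-point, since $\log(N^b/t)\le\log(kN^b)$ when $tk\ge1$.

To bound $\mathcal E$, divide time into cycles. A cycle ends after $H$ steps, or at the first failure of (5.2) with time counted from the start of the cycle. Before a failure, A.2 gives $e_t(\theta_*)^2\le C\Lambda/t$. Hence every cycle contributes at most $C\Lambda^2$ to $\sum_te_t(\theta_*)^2$. Each cycle has length $H$ with conditional probability at least $1/2$, so the expected number begun by time $n$ is at most $2(n/H+2)$. The constants are uniform in $\theta_*$. $\Box$

## 6 Analysis of Gaussian jittering

Let $0<a<3/2$ and $\ell=-K$. Put
$$L=\log(N\sigma^{2/3}),\qquad W=(\sigma L)^{2/3},\qquad T=L/W,\qquad v=6^{1/3},\qquad \nu=vW/T=(6\sigma^4L)^{1/3}.$$
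Then $L\asymp\Lambda$, $\log(N/T)\sim L$ and $W^2=\sigma^2TL$. A particle's *fitness* is $x=\ell(\theta)/W$, and *scaled time* is measured in units of $T$ steps.

Let $\Theta:[0,S]\to\operatorname{int}D_\theta$ solve
$$\dot\Theta=\mathbf f(\Theta),\qquad\mathbf f=\nabla\ell/|\nabla\ell|^{2/3},\tag{6.1}$$
with $\nabla\ell\ne0$ along the curve. Choose $r_0$ so that the closed $3r_0$-neighbourhood of the curve avoids the critical points and the boundary.

In Sections 6.1–6.5 we assume only A.1, and we condition on data satisfying (2.1). We also condition every jitter on $|\xi|\le L$, which has a negligible effect over $N^2$ steps. For use in Section 6.4, we allow generation $t+1$ to have any size $N_{t+1}\in[N/2,N]$ determined by the past. Lemma 2 holds with $N_t$ in place of $N$. Integer parts are suppressed.

### 6.1 One block

A *block* has scaled length $\Delta=L^{-3/4}$, that is, $n=T\Delta$ steps. A *bin* is the set of particles with fitness in an interval $[j/L,(j+1)/L)$. A cloud is *admissible* if it lies within $2r_0$ of the curve, has diameter at most $2\sigma^{3/8}$, and has fitness range at most $\log L$.

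At the start of a block, define
$$m=\frac1{L\Delta}\log\Big(\frac1{N_0}\sum_ie^{L\Delta x^i}\Big),\qquad G(A)=\exp\big(L\Delta(\min_Ax-m)\big),$$
where $A$ is a non-empty set of particles. Let $A_t$ be its descendants. If a line $j$ starts the block with fitness $x$ and moves by $W\delta$, its *energy* is $|\delta|^2/(2\Delta)$, and we put
$$J(j)=\Delta(x-m)-|\delta|^2/(2\Delta).$$

**Lemma 5.** *Start a block from an admissible cloud. There is an event, called calm, whose complement has negligible probability, and on which no line moves by more than $WL^{-1/3}$. On this event, for $t\le n$ and any parameter $\theta$ of the initial cloud, with fitness $x$,*
$$\Pi_te^{-F_{0,t}(\theta)}\asymp N_0^{-1}\textstyle\sum_ie^{tW(x^i-x)}.\tag{6.2}$$
*With expectations and probabilities restricted to the calm event, the following hold.*

*(a) $E\sum_{j\in A_n}e^{-LJ(j)}\le L^C|A|$.*

*(b) $P(A_n\ne\emptyset)\le L^C|A|/T$.*

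*(c) $E\big[\big(G(A)\max(|A|,T)/|A_n|\big)^\alpha;A_n\neq\emptyset\big]\le L^C$ for a constant $\alpha\in(0,1)$.*

*(d) Let $A$ be a bin with $|A|\ge Te^{L^{2/3}}$, and let $\omega=|\nabla\ell|$ at a point of the cloud. Except with probability $e^{-\sqrt L}$, each bin at distance $h\le\Delta\log L$ from $A$ receives at least $L^{-C}|A|\,G(A)\exp(-Lh^2/(2\omega^2\Delta))$ particles.*

*(e) If the fitness range is bounded by a constant, then $E|A_n|\le e^{CL\Delta}|A|$ and $E\max_t|A_t|^2\le e^{CL\Delta}|A|(|A|+T)$.*

*Everything except (d) remains true when $(W,T)$ is replaced by $(W',L/W')$, with $W\le W'\le C\sigma^{2/5}$.*

**Proof.** See Appendix B. $\Box$

### 6.2 Windows

A *window* has scaled length $2w$, where $w=\lfloor\log L\rfloor$. Index its block boundaries by $k$. Let $A$ be a set of particles at boundary $k$, and $A^{k'}$ its descendants at $k'>k$. Let $J_{k,k'}(j)$ be the sum of $J$ along the line of $j$. Call a particle *fertile* if it has descendants one block later. Consider the inequalities
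$$\sum_{j\in A^{k'}}e^{-LJ_{k,k'}(j)}\le e^{zL}|A|,\tag{6.3}$$
$$\sum_{j\in A^{k'}\text{ fertile}}e^{-LJ_{k,k'}(j)}\le e^{zL}|A|/T,\tag{6.4}$$
$$A^{k'}=\emptyset\quad\text{or}\quad|A^{k'}|\ge Te^{-zL}\prod_{k\le r<k'}G(A^r).\tag{6.5}$$
Iterate Lemma 5(a)–(c) and apply Markov's inequality. The probability that a given one of these fails, while the blocks involved are admissible and calm, is at most $\exp(-\alpha zL+L^{3/4}\log^3L)$.

A cloud is *good* if it lies within $r_0$ of the curve, has diameter at most $\sigma^{3/8}$, and has fitness range at most the constant $D$ of the next lemma.

**Lemma 6.** *There is $D$ such that a window started from a good cloud has the following properties with probability $1-N^{-9}$. All blocks are admissible and calm. The fitness range is at most $2D$ at block boundaries, and at most $D/2$ at positive integer scaled times. Every line has energy at most $C$ in each unit of scaled time.*

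**Proof.** Choose a constant $z$ so large that (6.3) and (6.5) hold for all singletons and all $k,k'$ with probability $1-N^{-10}$. Consider a unit interval that starts with range at most $D$.

Until some line has changed its fitness by more than $D/20$, the range is at most $2D$. By (6.3), every line has $J\ge-z$, hence energy at most $z+2D$. Its fitness has therefore changed by at most $C\sqrt{z+2D}$. For large $D$ this is below $D/20$, so that threshold is never reached.

Let $\bar m$ be the average of $m$ over the interval. Suppose that an initial particle of fitness $x$ has descendants at its end. Then (6.3) and (6.5) give
$$-z-D/20\le x-\bar m\le z+\Lambda/L+D/20 .$$
The final range is thus at most $2z+\Lambda/L+D/5\le D/2$. Now repeat. Lines move by $O(wW)$ in total, which preserves admissibility. $\Box$

Call a window *regular* if it has the properties in Lemma 6, and if Lemma 5(d) and (6.3)–(6.5), with $z=L^{-1/5}$, hold for all bins and boundaries. There are at most $L^C$ such conditions. Hence a window started from a good cloud is regular with probability $1-o(1)$, uniformly in that cloud.

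### 6.3 The limiting wave

Take any sequence of regular realisations with $N\to\infty$. Choose time origins whose distances from both ends of the window tend to infinity, and measure fitness from that of a particle at the origin. Along a subsequence, the location of the cloud converges. Let $\omega=|\nabla\ell|$ there. We write the formulas for $\omega=1$. In general one multiplies the units of time, fitness and displacement by $\omega^{-2/3}$, $\omega^{2/3}$ and $\omega^{-1/3}$.

By Lemma 6, along a further subsequence, $\int_0^tm$ converges locally uniformly to a locally Lipschitz function $I(t)$. We may also assume that the hypographs of
$$p^N(t,x)=L^{-1}\log\big(|\text{bin of }x\text{ at block boundary }t|/T\big)$$
converge to the hypograph of an upper semicontinuous function $p$. This means that $\limsup p^N(t_N,x_N)\le p(t,x)$ whenever $(t_N,x_N)\to(t,x)$, with convergence for some such sequence.

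A *limit line* $\gamma$ is a subsequential limit of fitness paths of lines of descent, on $(-\infty,t]$ or on $\mathbb R$. The energy bound makes these paths precompact. We write $\gamma^\perp$ for the accompanying motion orthogonal to $\nabla\ell$. For a path $\chi$ with square-integrable derivative, define the concave functional
$$\begin{aligned}J_{s,t}(\chi)&=\int_s^t\big(\chi_r-\tfrac12\dot\chi_r^2\big)dr-I(t)+I(s)\\&=\chi_s(t-s)+\int_s^t\big((t-r)\dot\chi_r-\tfrac12\dot\chi_r^2\big)dr-I(t)+I(s).\end{aligned}\tag{6.6}$$
The limit has five properties.

* **(H1)** $\max_xp(t,x)=1$. If $p(t,x)>-\infty$, then $|x-I'(r)|\le C$ for almost all $r$ with $|r-t|\le1$.
* **(H2)** If $p(s,\chi_s)+J_{s,r}(\chi)>0$ for all $r\in[s,t]$, then $p(t,\chi_t)\ge p(s,\chi_s)+J_{s,t}(\chi)$.
* **(H3)** Every limit line satisfies $p(s,\gamma_s)+J_{s,t}(\gamma)\ge\frac12\int_s^t|\dot\gamma^\perp|^2\ge0$.
* **(H4)** If $p(t,x)=1$, some limit line $\beta$ ends at $(t,x)$ and has $p(s,\beta_s)+J_{s,t}(\beta)\ge1$ for all $s\le t$.
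* **(H5)** For a limit line and $0<h\le1$, there is $x$ with $|x-\gamma_t|\le C\sqrt h$ and $p(t,x)\ge\gamma_th-I(t)+I(t-h)-Ch^{3/2}$.

Property (H1) follows from Lemma 6, since at most $L^2$ bins are occupied. For (H2), approximate $\chi$ by a smooth path and iterate Lemma 5(d) along it. This yields the particle count at any prescribed boundaries tending to $t$. Property (H3) follows from (6.4) and the lower semicontinuity of the energy. For (H5), apply (6.5) to the bin of the ancestor at time $t-h$.

For (H4), take bins $A'$ near $(t,x)$ with $|A'|=Te^{(1+o(1))L}$. By (6.3), for each earlier bin $A$, at most $e^{-zL}|A'|$ of its descendants have $|A|e^{LJ}<e^{-2zL}|A'|$. Some member of $A'$ avoids all these exceptional sets, and its line gives $\beta$.

These properties determine the wave.

**Lemma 7.** *After a translation of fitness, $I'(t)=vt$. In terms of the lag $y=vt+v^2/2-x$,*
$$p(t,x)=U(y):=vy-(2y)^{3/2}/3\quad\text{for }0\le y\le v^2/2,$$
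*and every limit line has non-negative lag.*

**Proof.** *Step 1: lines that end in the bulk.* For each $t$ choose $m(t)$ with $p(t,m(t))=1$, and take $\beta$ from (H4). Let $(t-\tau,t]$ be the maximal interval on which $1-J_{s,t}(\beta)>0$.

For $s$ in this interval, (H2) applies to every path on $[s,t]$ that starts at $\beta_s$ and is close to $\beta$ in $H^1$. Since $p\le1$, the path $\beta$ is a local maximiser of $J_{s,t}$. By (6.6), $\dot\beta_r=t-r$ there. Property (H1) now gives $\tau_-\le\tau\le\tau_+$ for positive constants $\tau_\pm$.

Put $s=t-\tau_-/2$. For $t'$ near $t$, apply (H2) to the path from $\beta_s$ with derivative $t'-r$. It shows that
$$t'\mapsto\beta_s(t'-s)+(t'-s)^3/6-I(t')$$
has a local maximum at $t$. So at every $t$, the function $I$ is touched from below by a smooth function with first derivative $m(t)$ and second derivative $\tau_-/2$. Hence $I(t)-\tau_-t^2/8$ is convex, $m$ is non-decreasing, and $I'=m$ almost everywhere.

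Write $\psi(t)=m(t)-vt$. The identity $J_{t-\tau,t}(\beta)=1$ becomes
$$\int_0^\tau(\psi(t)-\psi(t-r))\,dr=1+\tau^3/3-v\tau^2/2\ge0.\tag{6.7}$$
The middle expression vanishes only at $\tau=v$, because $v^3=6$.

*Step 2: growth from a single line.* We claim that if $\chi$ starts at a point $(s,x)$ of a limit line, and $J_{s,r}(\chi)>0$ for all $r\in(s,t]$, then $J_{s,t}(\chi)\le1$.

By (6.6) and strong convexity, $0<J_{s,s+h}(\chi)\le(x-I'(s+))h-ch^2+h^3/6$. Hence $x>I'(s+)$. Put $\chi^\varepsilon=(1-\varepsilon)\chi+\varepsilon x$. For small $\varepsilon$, concavity gives $J_{s,r}(\chi^\varepsilon)\ge c_\varepsilon(r-s)$ on $[s,t]$. By (H5) and the convexity of $I$, there are points $x'\to x$ with $p(s,x')>0$. Apply (H2) to $\chi^\varepsilon+x'-x$, and let $x'\to x$ and then $\varepsilon\to0$.

*Step 3: an opposite inequality.* Return to $\beta$ and put $s=t-v$. Let $\chi_s=\beta_s$, and let $\dot\chi_r$ be the projection of $\dot\beta_r$ onto $[0,t-r]$. By (6.6), $J_{s,r}(\chi)\ge J_{s,r}(\beta)$ for $r\le t$, with equality only if the paths agree on $[s,r]$.

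The function $\varphi(r)=p(s,\beta_s)+J_{s,r}(\chi)$ is non-negative by (H3), and $\varphi(t)\ge1$ by (H4). If $\varphi$ has no zero, (H2) gives $\varphi(t)\le1$. Otherwise the paths agree up to its last zero, and Step 2 gives $\varphi(t)\le1$. In both cases $\chi=\beta$, and $J_{s,t}(\beta)=1-p(s,\beta_s)\le1$.

Since $0\le\dot\beta_{t-r}\le r$, we obtain $\int_0^v(m(t)-m(t-r)-r^2)\,dr\le1$. Equivalently,
$$\int_0^v(\psi(t)-\psi(t-r))\,dr\le0.\tag{6.8}$$

*Step 4: $\psi$ is constant.* By (6.7), $\psi(t)$ is at least an average of earlier values. Therefore a bound $\psi\ge c_0$ on $[t_0-\tau_+,t_0]$ persists for ever. Indeed, if the infimum $\iota$ over $[t_0,t_0+\tau_-/2]$ were below $c_0$, it would satisfy $\iota\ge(\iota+c_0)/2$. Likewise, by (6.8), an upper bound on $[t_0-v,t_0]$ persists.

By (H1), $\psi$ has bounded oscillation on intervals of length $\tau_+$. Hence $\psi(t)\le\psi(0)+C$ for $t\le0$, and $\psi^*=\sup\psi$ is finite.

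Suppose that $\psi(t_0)\le\psi^*-\varepsilon$, with $\varepsilon\le1$. Since $m$ is monotone, $\psi\le\psi^*-\varepsilon/2$ on $[t_0-\varepsilon/(2v),t_0]$. Two applications of (6.8) give $\psi\le\psi^*-\varepsilon^2/(8v^2)$ on $[t_0,t_0+v]$, and hence on $[t_0,\infty)$. This cannot happen for arbitrarily negative $t_0$. Thus $\psi(t)\to\psi^*$ as $t\to-\infty$. Lower bounds persist, so $\psi\equiv\psi^*$, and we translate this constant to $0$.

*Step 5: the profile.* In terms of the lag,
$$J_{s,t}=v(y_t-y_s)-\int_s^t\big(y+\tfrac12\dot y^2\big).\tag{6.9}$$
Along $y_r=r^2/2$, $0\le r\le v$, this increases from $0$ to $1$ and equals $U(y_r)$. By (6.7), $\tau=v$, so $\beta$ follows this parabola, and (H4) gives $p\ge U$. Applying (H2) along the rest of the parabola gives $p\le U$. Finally, if a limit line had negative lag, the path keeping that lag would contradict Step 2. $\Box$

**Lemma 8.** *Uniformly over regular windows, every line that spans the window moves by $2wW(v\,\mathbf f(\theta)+o(1))$, where $\theta$ is its starting point.*

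**Proof.** A limit line on $\mathbb R$ has bounded non-negative lag. By (6.9) and (H3), its total transverse energy is bounded. Over a scaled time $r$ it therefore moves by $W(vr\,\mathbf f+O(1+\sqrt r))$, in the original units.

By compactness, for fixed $r$ and large $N$, the same bound holds on every stretch of length $r$ at distance at least $\sqrt w$ from the ends of the window. Sum over these stretches, bound the remainder by Lemma 6, and let $r\to\infty$. $\Box$

### 6.4 Coalescence

Selection bounds the fitness range, but not the spread along the level sets of $\ell$. We control that spread by showing that a slightly lucky family eliminates all the others. The change of measure is the size-biasing of Lyons et al. (1995).

**Lemma 9.** *Fix $\delta>0$. In a window started from a good cloud, with probability at least $e^{-\delta L}$, all final particles have a common ancestor within the window.*

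**Proof.** It is enough to treat a sequence of good clouds with convergent locations. We use the units of Section 6.3 and write the window as $[-w,w]$. Fix a small $\varepsilon$, and then a much smaller $h$. For $i\le T$, call the $i$-th fittest particle at time $0$ the *founder*. Its descendants form the *family*, and all other particles are *outsiders*.

*Change of measure.* A family line is a *runner* if it meets two conditions. During $[0,h]$ it stays within $h^2W$ of a point that leaves the founder at scaled speed $3v$ along the gradient. During $[h,2h]$ it stays within $h^2W$ of its own position at time $h$.

Let $\mathsf n_t$ count the lines that meet these conditions up to scaled time $t$. Let $\tilde\zeta_t=\Pi_{tT}e^{-F_{0,tT}(\theta)}$, where $\theta$ is the founder's parameter. Given the state at time $0$, Lemmas 1(a) and 2 and a Cameron–Martin shift yield
$$\mathcal M_0:=E[\tilde\zeta_{2h}\mathsf n_{2h}]\ge e^{-Ch^2L}E[\tilde\zeta_h\mathsf n_h]\ge e^{-ChL}.\tag{6.10}$$

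Let $\mathcal A$ be the event of Lemma 6. On $\mathcal A$, (6.2) gives $|\log\tilde\zeta_t|\le C_0hL$ on $[0,2h]$. At block boundaries it also gives $\log\tilde\zeta_t=L\int_0^t(m-x)+o(L)$, where $x$ is the founder's fitness.

Stop the martingale with terminal value $\tilde\zeta_{2h}\mathsf n_{2h}$ when $\tilde\zeta$ exceeds $e^{C_0hL}$. Let $dQ/dP$ be its final value divided by $\mathcal M_0$. (If the cloud at time $0$ is not admissible, let $dQ/dP=1$.) This density is at most $e^{ChL}$ times the family size, and so at most $N^2$. With $Q$-probability $1-o(1)$, all of the following hold.

1. *The event $\mathcal A$ occurs.* This follows from $dQ/dP\le N^2$.

2. *The family has at most $Te^{C_1hL}$ members throughout $[0,2h]$.* By iterating Lemma 5(e), its maximal size has second moment at most $Te^{ChL}$ under $P$ on $\mathcal A$. The $Q$-probability of failure on $\mathcal A$ is thus at most $e^{(C-C_1)hL}$, and we take $C_1>C$.

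3. *Either $\tilde\zeta_{2h}>e^{-hL}\tilde\zeta_h$ or $\mathsf n_{2h}>Te^{hL/2}$.* By Lemma 5(b) and (6.10), the $Q$-probability of failure on $\mathcal A$ is at most
$$Te^{-hL/2}E[\tilde\zeta_h;\mathsf n_{2h}>0,\mathcal A]/\mathcal M_0\le L^Ce^{-hL/2+Ch^2L}.$$

4. *The outsiders alone form a regular window.* The one-step density of $Q$ involves only the past and the new family members. Given these, the new outsiders are i.i.d. children of the old outsiders, as under $P$. They thus form a filter of variable size, which we continue with fictitious particles if the family ever exceeds $N/2$. Deleting the founder at a block boundary does not affect the estimates of Section 6.2.

5. *The whole population is regular on $[2h,w]$, and (6.3)–(6.4) also hold there for the family part and the outsider part of each bin. In no block does the family grow from below $Ne^{-L^{2/3}}$ to above $N/2$.* After time $2h$ the dynamics are those of $P$, so Section 6.2 and Lemma 5(e) apply.

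We claim that for large $N$ these five events leave no outsider at time $w$. On them $dQ/dP\le Te^{ChL}$, so the claim gives $P$-probability at least $e^{-ChL}/(2T)$ for a takeover by the founder. These events are disjoint for different $i$. Summing over $i$ and taking $h$ small then proves the lemma.

*The family gets ahead.* Suppose that the claim fails along a sequence, and pass to a limit. Lemma 7 describes the outsiders. The founder has lag at least $0$, being the end of a limit line. Its lag is at most $0$, because there are more than $T$ particles near every small positive lag.

The family has lags $O(\sqrt h)$ at time $2h$. While it has fewer than $Ne^{-L^{2/3}}$ members, the values of $m$ for the outsiders and for the whole population differ by $o(1)$. During that period, (6.3) and (6.6) bound its size at time $2h+r$ by
$$T\exp\big(L(1-(v-r)^3/6+C\sqrt h)\big).$$
For small $h$, induction over blocks shows that this period extends beyond $t_*=2h+v-\varepsilon$.

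Since $v^2/2>1$, the first alternative in event 3 is excluded. From now on, $p$ and $J$ refer to the whole population, which satisfies (H1) and (H2) after time $2h$. The runners give a point at time $2h$ with $p\ge h/2$ and lag $-\kappa$, where $\kappa\ge vh-2h^2>0$. Keep this lag for a while and then follow the parabola of Step 5. By (H2), at time $t_*$,
$$p>U(y)\ \text{ at lag }y-\kappa,\qquad\text{for all }0\le y\le(v-\varepsilon)^2/2.\tag{6.11}$$

*No outsider survives.* By assumption, some outsider limit line $\gamma$ is defined for all times. Let $y\ge0$ be its lag at $t_*$.

If $y\le(v-\varepsilon)^2/2$, then (6.4) for outsiders gives $J_{t_*,r}(\gamma)\ge-U(y)$. By (6.11) and (H2), $p(r,\gamma_r+\kappa)\ge\kappa(r-t_*)$. This contradicts $p\le1$.

If $y>(v-\varepsilon)^2/2$, put $x'=vt_*+2v\varepsilon$. Then $x'-\gamma_{t_*}\ge v\varepsilon$, and Lemma 7 gives $p(t_*,x')\ge1-C\varepsilon^2$. Let $\bar\gamma$ interpolate $\gamma$ linearly at the times $t_*,t_*+1,\dots$. By (H1), $J_{t_*,r}(\bar\gamma)\ge-C_2(r-t_*)$, while $J_{t_*,r}(\gamma)\ge-1$. Put $\varepsilon'=v\varepsilon/(2C_2)$ and $\chi=(1-\varepsilon')\gamma+\varepsilon'\bar\gamma+x'-\gamma_{t_*}$. Concavity gives
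$$p(t_*,x')+J_{t_*,r}(\chi)\ge\varepsilon'-C\varepsilon^2+v\varepsilon(r-t_*)/2 .$$
For small $\varepsilon$ this is positive and unbounded, so (H2) again contradicts $p\le1$. $\Box$

### 6.5 The limiting flow

**Theorem 3.** *Assume A.1, and use the Gaussian kernel with $0<a<3/2$ and any $M$. Let $\Theta$ solve (6.1) on $[0,S]$ in the interior of $D_\theta$, with $\nabla\ell\neq0$ along it. If all initial particles are within $\sigma^{2/5}$ of $\Theta(0)$, then*
$$\max_{t\le S/\nu}\ \max_{i\le N}|\theta^i_t-\Theta(\nu t)|\to0\quad\text{in probability},\qquad\nu=\big(6\sigma^4\log(N\sigma^{2/3})\big)^{1/3}.$$

**Proof.** The proof of Lemma 6 does not use Lemma 5(d). So it shows that, at any scale $W\le W'\le C\sigma^{2/5}$, a range $DW'$ of $\ell$ shrinks to $DW'/2$ in $L/W'$ steps. Apply this at dyadic scales down to $W$. After at most $2T$ steps the cloud is good, and lines have moved by $O(\sigma^{2/5})$.

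Now run consecutive windows until the horizon is reached or the cloud is no longer good. There are $O(1/(wW))\le N$ of them. Choose $\delta$ with $We^{\delta L}L^3\le\sigma^{2/5}$. With probability $1-o(1)$, three things hold:

* every window has the properties of Lemma 6;
* only $o(1/(wW))$ windows are irregular;
* among any $L^2e^{\delta L}$ consecutive windows, one has a common ancestor, by Lemma 9.

The first and third facts keep the diameter below $C\sigma^{2/5}$, and the fitness range is at most $D$ at the end of each window. The cloud can therefore stop being good only by leaving the $r_0$-neighbourhood of the curve.

Follow a line that spans all these windows. By Lemmas 6 and 8, its positions form an Euler scheme for (6.1), with step $2vwW$ and total perturbation $o(1)$. The field $\mathbf f$ is Lipschitz near the curve, so Gronwall's inequality keeps the line within $o(1)$ of $\Theta$. Thus the cloud stays good. Finally, a window lasts $2wT$ steps and $2wT\nu=2vwW$. $\Box$

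**Remark 1.** The cloud never approaches the boundary, so Theorem 3 also holds for the truncated Gaussian kernel of Crisan and Míguez (2018).

### 6.6 Error before the change

Part (b) below shows that an accurate filter supplies the initial condition of Theorem 3 for the next change-point.

**Theorem 4.** *Assume A.1 and A.2, and use the Gaussian kernel with $0<a<1$.*

*(a) $\mathcal E\ge c\sigma$.*

*(b) If $\theta_*$ is an interior point and $e_0(\theta_*)\le\sigma^{9/20}$ then, with probability tending to one, all particles at time $\lceil\sigma^{-17/20}\rceil$ are within $\sigma^{2/5}$ of $\theta_*$.*

**Proof.** Fix an interior $\theta_*$. Projection does not increase the distance from the starting point, so the displacement of the jittering chain is dominated by that of a Gaussian random walk.

We first show that $1/\zeta_n$ is bounded in probability if $n\le1/\sigma$ and $e_0(\theta_*)\le n^{-1/2}$. With probability at least $1/4$, the chain started from $\mu_0$ stays within $Cn^{-1/2}$ of $\theta_*$. For each such path, Lemma 1(b) and Doob's inequality for the submartingale $dP_{\theta_*}/dP_\vartheta$ give $P(\min_tR_t<-A)\le Ce^{-A}$. So, with probability $1-Ce^{-A}$, the paths with $\min_tR_t\ge-A$ have $\pi\ge1/8$. Since $n=o(N)$, Lemma 3(a)–(b) with $B=e^A$ gives $\zeta_n\ge ce^{-A}$ with probability $1-Ce^{-A}-o(1)$.

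(a) Take $n=\lfloor1/\sigma\rfloor$. By Lemma 2 and $Ee^{R_n(\vartheta)}\le C$, the ball of radius $\varepsilon\sqrt\sigma$ about $\theta_*$ has expected $\hat\mu_n$-mass at most $C\varepsilon^d+o(1)$. For a small constant $\varepsilon$, the bound $e_0\le\sqrt\sigma$ therefore implies $e_n\ge\varepsilon\sqrt\sigma$ with probability at least $1/2$. Restarting at time $t$ gives $Ee_t^2+Ee_{t+n}^2\ge c\sigma$ for every $t$.

(b) Take $n=\lceil\sigma^{-17/20}\rceil$, and let $\Omega$ be the event that the inequality (2.2) holds at $t=n$. If $|\theta-\theta_*|\ge\sigma^{2/5}/2$, then $P_\theta(\Omega)\le C\sup_\Omega e^{R_n(\theta)}$ is negligible.

Except with negligible probability, the chain moves by at most $\sigma\sqrt n\,\Lambda=o(\sigma^{2/5})$. In that case $\sum_r|\vartheta_r-\vartheta_0|^2=o(1)$, so Lemma 1(b) gives $P_\vartheta(\Omega)\le CP_{\vartheta_0}(\Omega)^{1/2}$. By Lemma 2, $E[\hat\mu_n(|\theta-\theta_*|>\sigma^{2/5});\Omega]$ is negligible. Each particle has mass $\zeta_n/N$, so with probability tending to one there is no such particle. $\Box$

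## 7 An example

Let $X_t\in\{-1,1\}$ change sign with probability $\theta\in[1/4,3/4]$. Let $Y_t$ equal $X_t$ with probability $9/10$, and $-X_t$ otherwise. Assumption A.1 is immediate.

The stationary mean of $Y_tY_{t+1}$ is $\frac{16}{25}(1-2\theta)$. Under every $\theta$, the sum of $n$ such products is sub-Gaussian with variance proxy $Cn$ (Appendix A). By the variational formula for relative entropy, its means under $\theta_*$ and $\theta$ differ by at most $C\sqrt{n(nK(\theta)+1)}$. This gives A.2.

Take $\sigma^2=N^{-3/2}$, the scaling used in the experiments of Crisan and Míguez (2018). The long-run squared error is then at least $cN^{-3/4}$. A concentrated cloud crosses an interior interval $[\theta_1,\theta_2]$ on which $K'\ne0$, in the direction of decreasing $K$, in
$$(1+o(1))\,\frac N{(3\log N)^{1/3}}\int_{\theta_1}^{\theta_2}|K'(\theta)|^{-1/3}d\theta$$
observations. With this scaling, adding particles slows the filter down.

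The multiscale kernel with $b=3/4$ has long-run squared error at most $N^{-3/4+o(1)}$. It reaches any fixed level $k$ within $(3/4+o(1))k^{-1}\log N$ observations.

## 8 Conclusions

Under A.1 and A.2, rare jittering on all dyadic scales gives the nested particle filter the best possible recovery time for its long-run error, to first order. Gaussian jittering makes a concentrated cloud follow a cube-root gradient flow, with a delay polynomial in the inverse error. Neither conclusion depends on the size of the inner filters.

The results are asymptotic in $N$, and their constants depend on the dimension. Assumption A.1 excludes models with unbounded Gaussian noise, such as the Lorenz example of Crisan and Míguez (2018). Those models, and squared errors of order $1/N$ or smaller, are not covered here.

## Appendix A: Proof of Lemma 1

Part (a) follows by bounding individual factors in $Z$. For the complete data, each one-step density ratio has conditional mean $1$ and equals $1+O(|\vartheta_r-\vartheta'_r|)$. This gives the second-moment bound in (b), which marginalisation preserves. It also bounds $K$, once $K$ is known to exist.

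Given the observations, the states form a Markov chain with a uniform Doeblin constant (Cappé et al., 2005, Chapter 4). Bounded functions of the states therefore have geometrically decaying covariances. Differentiation expresses $\nabla F_{s,t}$ as the conditional mean of a sum of bounded functions of consecutive states, and gives $|\nabla^2F_{s,t}|\le C(t-s)$.

Changing one observation, or deleting one transition factor, reweights this conditional law by a bounded function of at most two consecutive states. It thus changes $F_{s,t}$ and $\nabla F_{s,t}$ by $O(1)$. In particular, both are additive in the interval up to $O(1)$.

Two copies of $(X_t,Y_t)$ can be coupled in a geometric time, so the means of $F_{s,t}$ and $\nabla F_{s,t}$ depend on the initial state by $O(1)$. Almost additivity now shows that $K$ exists, has a Lipschitz gradient, and satisfies
$$ER_t(\theta)=-tK(\theta)+O(1),\qquad E\nabla F_{s,t}=-(t-s)\nabla K+O(1).$$

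The same coupling bounds the increments of the Doob martingale of any function with bounded differences. By Azuma's inequality, $\nabla F_{s,t}(\theta)+(t-s)\nabla K(\theta)$ is sub-Gaussian with variance proxy $C(t-s)$. A net of mesh $1/N$ and a union bound give (c).

For (d), dyadic chaining in time gives
$$P\big(\max_{t\le n}|\nabla F_{0,t}(\theta)+t\nabla K(\theta)|>x\sqrt n\big)\le Ce^{-cx^2}.$$
For $n=2^j\le2N$ and $i\ge0$, apply this with $x=i+\log\Lambda$ on an $n^{-1/2}$-net of the ball of radius $2^in^{-1/2}$ about $\theta_*$. That net has at most $C2^{id}$ points, so the total failure probability is below $\Lambda^{-5}$. With $z=\sqrt t\,|\theta-\theta_*|$, integration along a segment gives
$$|R_t(\theta)+tK(\theta)|\le Cz\log(\Lambda(2+z)).$$
Since $z^2\le CtK(\theta)$ by A.2, this implies (2.2). $\Box$

## Appendix B: Proof of Lemma 5

*The calm event.* Fix a parameter $\theta^\circ$ of the initial cloud. Put
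$$\hat\Pi_t=\Pi_te^{-F_{0,t}(\theta^\circ)+t\ell(\theta^\circ)},\qquad\pi_t=N_0^{-1}\textstyle\sum_ie^{tWx^i}.$$
We have $n^{3/2}\sigma\to0$ and $\sigma^{3/8}\Lambda\sqrt T\to0$. Consider the martingale with terminal value $\hat\Pi_{t'}|A_{t'}|/N_{t'}$, where $t'\le n$. By Lemma 1(a), (2.1) and Lemma 2, a particle $j\in A_t$ within $3\sigma^{3/8}$ of $\theta^\circ$ contributes
$$\asymp N^{-1}\hat\Pi_te^{(t'-t)Wx^j}.\tag{B.1}$$
In particular $E\hat\Pi_t\asymp\pi_t$.

Let $\varsigma$ be the first time at which a line has moved by more than $WL^{-1/3}$, or $\hat\Pi_t/E\hat\Pi_t\notin[1/2,2]$. The calm event is $\{\varsigma>n\}$, and it implies (6.2). The weights are bounded, so $\hat\Pi_t\asymp\pi_t$ for all $t\le\varsigma$.

The random walk moves by more than $WL^{-1/3}$ with probability at most $e^{-cL^{13/12}}$. Lemma 2, Lemma 1(a) and the Cauchy–Schwarz inequality therefore make the first kind of stopping negligible. For the second kind, each term of the stopped martingale with terminal value $\hat\Pi_t$ is at most $CN^{-1}e^{L^{1/3}}\pi_t$. The Hoeffding–Azuma inequality gives the bound $2\exp(-cNe^{-2L^{1/3}}/n)$, which is negligible because $a<3/2$.

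*Part (a).* On the calm event, $1\le C\hat\Pi_n/\pi_n$. By Lemma 2, each initial particle contributes at most $CE\exp(\frac12\min(|\xi|^2,L^2))\le L^C$, where $\xi$ is standard normal.

*Part (e).* Up to $\varsigma$, the terms (B.1) with $t'=n$ are within a factor $e^{CL\Delta}$ of $\pi_n/N$. Apply Lemma 2 and Doob's $L^2$ inequality.

*A family from one bin.* Now let $A$ lie in one bin, with least fitness $x$. Let $\mathcal M_t$ be the martingale with $t'=n$. Up to $\varsigma$, its non-zero terms lie between $c_1\rho_t$ and $C\rho_t$, where
$$\rho_t=N^{-1}\pi_te^{(n-t)Wx}.$$
The sequence $\rho_t$ is log-convex, with $\rho_0/\rho_n=G(A)$ and $|\log(\rho_{t+1}/\rho_t)|\le W\log L$. Put $V_{s,t}=\sum_{s<r\le t}\rho_r$ and $V=V_{0,n}$. Then
$$L^{-2}T\max(1,G(A))\le V/\rho_n\le T\max(1,G(A)).\tag{B.2}$$
Given the past at a time $s<\varsigma$, we claim that
$$\operatorname{Var}\mathcal M_{t\wedge\varsigma}\le C\mathcal M_sV_{s,t},\qquad P(\mathcal M_t>0,\ \varsigma>t)\le C\mathcal M_s/V_{s,t}.\tag{B.3}$$

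The first bound follows from Lemma 2. For the second, discard the event that $\mathcal M$ reaches $V_{s,t}$, which has probability at most $\mathcal M_s/V_{s,t}$. Put $1/\lambda_r=c_1V_{r,t}/4$, so that $\lambda_t=\infty$. Use $1-e^{-x}\le x/(1+x/2)$ for each term, and then $1-x\ge e^{-x/(1-x)}$. Given the past at $r<\varsigma$, this yields
$$Ee^{-\lambda_{r+1}\mathcal M_{r+1}}\ge\exp\Big(-\frac{\mathcal M_r}{1/\lambda_{r+1}+c_1\rho_{r+1}/2-\mathcal M_r/N_{r+1}}\Big)\ge e^{-\lambda_r\mathcal M_r}.$$
The last step uses $\mathcal M_r/N_{r+1}\le2V/N=o(\rho_{r+1})$. So $1-e^{-\lambda_r\mathcal M_r}$, killed at either stopping time, is a supermartingale. This proves (B.3).

*Part (b).* Apply (B.2) and (B.3) to singletons and sum.

*Part (d).* Restrict $\Phi$ to paths that move by at most $WL^{-1/3}$ and end in the target bin. Up to an error $N^{-c}$, the change in fitness is Gaussian with variance $\omega^2\Delta/L$. These paths therefore have probability at least $L^{-C}\exp(-Lh^2/(2\omega^2\Delta))$.

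The terms of the restricted martingale are still at most $C\rho_t$. Its relative variance is thus at most $Te^{L^{1/3}}/|A|$. Chebyshev's inequality and a union bound over the target bins prove (d).

*Part (c).* We first show, for $A$ in one bin, that
$$P(0<\mathcal M_n\le\varepsilon V,\ \varsigma>n)\le C\varepsilon^{4\alpha}\quad\text{for all }\varepsilon>0.\tag{B.4}$$
Choose a large constant $z_0$, and then a much larger constant $B$. As long as $B^{-j}V\ge\rho_n$, let $t_j$ be the last $t$ with $V_{t,n}\ge B^{-j}V$. Then $V_{t_j,n}\le3B^{-j}V$ and $V_{t_j,t_{j+1}}\ge B^{-j}V/2$. Put
$$\mathsf z_j=B^j\mathcal M_{t_j}/V,\qquad f_j=1\{\varsigma>t_j,\ \mathsf z_j>0\}\min(1,z_0/\mathsf z_j).$$
We apply (B.3) in three cases, with a small constant $z_1$.

* If $\mathsf z_j\le z_1$, then $f_{j+1}=0$ with probability at least $1/2$.
* If $z_1<\mathsf z_j\le z_0$, the Paley–Zygmund inequality shows that the stopped martingale keeps half its value with probability at least $c$. In that case $f_{j+1}\le1/2$.
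* If $\mathsf z_j>z_0$, Chebyshev's inequality gives $Ef_{j+1}\le C/\mathsf z_j+2z_0/(B\mathsf z_j)\le f_j/2$.

Hence $Ef_j\le(1-c)^j$. Chebyshev's inequality on $[t_j,n]$ bounds the left side of (B.4), for $\varepsilon=B^{-j}$, by $CEf_j$. The event is empty if $\varepsilon V<c_1\rho_n$. This proves (B.4) for a small $\alpha$.

Finally, let $A$ be any set, and write $G=G(A)$. It meets at most $L^2$ bins. We claim that, for $\varepsilon\le1$,
$$P\big(0<|A_n|\le\varepsilon G\max(|A|,T),\ \varsigma>n\big)\le L^C\varepsilon^{2\alpha}.$$
If $G|A|\le\varepsilon^{-1/2}T\max(1,G)$, apply (B.2) and (B.4) to the part of $A$ in each bin, using $\mathcal M_n\asymp\rho_n|A_n|$. Otherwise apply Chebyshev's inequality to the largest part. Except with probability $CL^2\varepsilon^{1/2}$, it has at least $cG|A|/L^2$ descendants. This settles the claim for $\varepsilon<c/L^2$, and for larger $\varepsilon$ it is trivial. Integrating over $\varepsilon$ proves (c).

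Apart from the proof of (d), the argument used only $W^2\ge\sigma^2TL$, and not equality. It therefore applies to $W'$ as well. $\Box$
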